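\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The sharp TV pooling inequality for binomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two blocks of Bernoulli trials are pooled by assigning the overall mean parameter to every trial. Let $\delta_I,\delta_J$ be the total variation distances between two binomial hypotheses on the blocks, and let $\delta_N$ be the distance after pooling. Kontorovich proved that $\delta_N\le2(\delta_I+\delta_J)$ and conjectured that $\delta_N\le\delta_I+\delta_J-\delta_I\delta_J$. We prove the conjecture for all block sizes and all parameters, and show that the bound is optimal for every value of $(\delta_I,\delta_J)$. In particular, the distance between $\Bin(n,x/n)$ and $\Bin(n,y/n)$ is nonincreasing in $n\ge\max(x,y)$. An example shows that the inequality fails on a three-letter alphabet, even without the product term. The proof combines the optimality conditions of a worst counterexample with a comparison between beta densities of consecutive orders.
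\end{abstract}

\maketitle

\section{Introduction}

Let $\mathbf p,\mathbf q\in[0,1]^n$ and $N=\{1,\dots,n\}$. For a nonempty $A\subseteq N$, let $\bar p_A,\bar q_A$ be the averages of the two vectors over $A$, and put
\[
\delta_A:=\TV\bigl(\Bin(|A|,\bar p_A),\Bin(|A|,\bar q_A)\bigr).
\]
Partition $N$ into nonempty blocks $I,J$. If we observe one binomial count from each block, independently, then coupling the blocks separately shows that the two hypotheses are at distance at most $\delta_I+\delta_J-\delta_I\delta_J$. \emph{Pooling} replaces the two counts by a single binomial with the overall mean parameter, and the distance becomes $\delta_N$.

Pooling can make the hypotheses easier to distinguish. For $\mathbf p=(1-2\varepsilon,\frac12)$ and $\mathbf q=(1,\frac12+\varepsilon)$, it raises the distance from $2\varepsilon$ to about $9\varepsilon/4$ \cite{K1}. So the coupling bound does not pass to $\delta_N$ by data processing. As a step toward his homogenization inequality, Kontorovich \cite[Lemma~1.4]{K1} proved that $\delta_N\le2(\delta_I+\delta_J)$. On numerical evidence, he conjectured that the coupling bound survives pooling with no loss, that is,
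\begin{equation}\label{eq:conj}
1-\delta_N\ \ge\ (1-\delta_I)(1-\delta_J).
\end{equation}
We prove \eqref{eq:conj} and show that no further improvement in terms of $\delta_I,\delta_J$ is possible. The Appendix shows that \eqref{eq:conj} fails for three letters, and that with unequal priors, pooling two blocks that give no testing advantage can create one.

\medskip\noindent\textbf{Notation.}
We use $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $b(k;n,p)=\binom nkp^k(1-p)^{n-k}$. Binomials will be parametrized by their means. For $u,x,y\in[0,n]$ and $1\le k\le n$, set
\begin{gather*}
T_n(y,x):=\TV\bigl(\Bin(n,y/n),\Bin(n,x/n)\bigr),\\
G_{n,k}(u):=\P\bigl(\Bin(n,u/n)\ge k\bigr),\qquad
g_{n,k}(u):=G_{n,k}'(u)=b(k-1;n-1,u/n).
\end{gather*}
Thus $g_{n,k}$ is a beta density rescaled to $[0,n]$, and it is log-concave. We write $a_+=\max(a,0)$.

\medskip\noindent\textbf{Main results.}
We first treat a block on which the two hypotheses agree.

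\begin{theorem}\label{thm:pad}
For all integers $m,r\ge1$, all $x,y\in[0,m]$ and all $c\in[0,r]$,
\[
T_{m+r}(y+c,x+c)\le T_m(y,x).
\]
\end{theorem}

Even this case cannot be obtained from a Markov kernel, including one that depends on $x,y,c$; see Proposition~\ref{prop:prior}. It is an ingredient in the proof of the full inequality.

\begin{theorem}\label{thm:pool}
For all $\mathbf p,\mathbf q\in[0,1]^n$ and every partition of $N$ into nonempty sets $I,J$,
\[
\delta_N\le\delta_I+\delta_J-\delta_I\delta_J.
\]
\end{theorem}

Induction on the number of blocks gives the first part of the next statement. The second part is Theorem~\ref{thm:pad} with $c=0$, together with the Poisson limit theorem.

\begin{corollary}\label{cor}
\textup{(a)} For every partition of $N$ into nonempty sets $I_1,\dots,I_r$, we have $1-\delta_N\ge\prod_{i=1}^r(1-\delta_{I_i})$.

\textup{(b)} For $x,y\ge0$, the sequence $T_n(y,x)$, $n\ge\max(1,x,y)$, is nonincreasing. In particular, each term is at least $\TV(\Poi(y),\Poi(x))$.
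\end{corollary}

Theorem~\ref{thm:pool} is the best bound of its kind.

\begin{theorem}\label{thm:sharp}
Let $\alpha,\alpha'\in[0,1]$. The supremum of $\delta_N$ over all $n,\mathbf p,\mathbf q,I,J$ with $\delta_I=\alpha$ and $\delta_J=\alpha'$ equals $\alpha+\alpha'-\alpha\alpha'$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:pool}. If $\mathbf q=\mathbf 0$, then $1-\delta_A=(1-\bar p_A)^{|A|}$. Take $|I|=|J|=m$, $\bar p_I=1-(1-\alpha)^{1/m}$ and $\bar p_J=1-(1-\alpha')^{1/m}$. As $m\to\infty$,
\[
1-\delta_N=\left(\frac{(1-\alpha)^{1/m}+(1-\alpha')^{1/m}}2\right)^{2m}\longrightarrow(1-\alpha)(1-\alpha').\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Remark and open problems.}
For any block sizes, equality holds in Theorem~\ref{thm:pool} when $\mathbf q=\mathbf0$ and $\mathbf p$ is constant. On larger alphabets one can ask for the least $C$ such that $\delta_N\le C(\delta_I+\delta_J)$. Our results give $C=1$ for two letters and $C\ge10/9$ for three or more. We do not know whether $10/9$ is the true value. The other conjecture in \cite{K1}, on the best constant comparing $\delta_N$ with the distance between the original product measures, is not addressed here.

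\medskip\noindent\textbf{Related work.}
To our knowledge, the bound $2(\delta_I+\delta_J)$ of \cite{K1} had not been improved. The homogenization inequality of that paper has since been extended to arbitrary measurable spaces, with constant $0.1489$ \cite{K2}, and the $f$-divergences that admit such an inequality have been characterized \cite{K3}. Formulas for the TV distance between products, up to universal factors, appear in \cite{S,AKVZ}. Since these results lose constant factors for TV, they do not yield \eqref{eq:conj}. For the Hellinger affinity, the analogue of \eqref{eq:conj} holds on every alphabet by concavity and multiplicativity, as in \cite[Proposition~7.2]{K3}.

The closest classical result is Hoeffding's comparison of Poisson binomial and binomial tails \cite{H}; see also Anderson and Samuels \cite{AS} for monotonicity of binomial tails in $n$ at a fixed mean. Hoeffding's theorem gives \eqref{eq:conj} when the optimal test has the form ``at least $k$ successes'', one mean is at most $k-1$, and the other is at least $k$. Our work concerns the remaining case, where a mean lies strictly between $k-1$ and $k$. The expression of $T_n$ as a beta integral is known \cite{AJ}, and differentiating tail probabilities in the parameters is also the starting point of \cite{K1}.

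\section{Proofs}

We use two published inequalities. The first is Hoeffding's \cite[Theorem~4]{H}: if $S$ is a sum of $n$ independent Bernoulli variables, $S$ has mean $u$, and $1\le k\le n$, then
\begin{equation}\label{eq:H}
\P(S\ge k)\le G_{n,k}(u)\ \text{ if }u\le k-1,\qquad
\P(S\ge k)\ge G_{n,k}(u)\ \text{ if }u\ge k.
\end{equation}
The second is due to Greenberg and Mohri \cite{GM}: $\P(\Bin(n,p)\ge np)>1/4$ for $p>1/n$. Letting $np\downarrow k-1$ gives
\begin{equation}\label{eq:GM}
G_{n,k}(k-1)\ge1/4,\qquad 2\le k\le n.
\end{equation}

Let $0\le y<x\le n$. The binomial likelihood ratio is monotone, so
\begin{equation}\label{eq:T}
T_n(y,x)=\max_{1\le k\le n}\int_y^xg_{n,k}.
\end{equation}
Call a maximizing $k$ \emph{optimal}. The $k$th integral exceeds the next by $b(k;n,x/n)-b(k;n,y/n)$, where the next is read as $0$ if $k=n$. Hence an optimal $k$ satisfies
\begin{equation}\label{eq:opt}
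b(k;n,x/n)\ge b(k;n,y/n),\qquad\text{and therefore}\qquad y<k.
\end{equation}
Suppose that $(y,x)\ne(0,n)$. Then there is one optimal index or there are two consecutive ones. The only optimal index is $1$ if $y=0$, and it is $n$ if $x=n$.

Exchanging successes and failures will be called \emph{reflection}. It sends $(y,x)$ to $(n-x,n-y)$ and $k$ to $n+1-k$.

\subsection{The structure of a worst counterexample}

Fix block sizes $n_1,n_2\ge1$. A \emph{configuration} consists of means $0\le y_i\le x_i\le n_i$, $i=1,2$. Write $n=n_1+n_2$, $y=y_1+y_2$, $x=x_1+x_2$, and
\[
\Delta_i=x_i-y_i,\quad\Delta=x-y,\quad\delta_i=T_{n_i}(y_i,x_i),\quad\delta=T_n(y,x),\quad o_i=1-\delta_i.
\]
Our goal is to show that
\[
V:=\delta-\delta_1-o_1\delta_2=o_1o_2-(1-\delta)
\]
is never positive. Call a configuration \emph{critical} if $V>0$ and, for each $i$ with $\Delta_i>0$, the pair $(y_i,x_i)$ maximizes $V$ when the other block is held fixed. A critical configuration has $o_1,o_2,\Delta>0$, and its reflection is critical.

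\begin{lemma}\label{lem:stat}
In a critical configuration, let $k$ be optimal for $T_n(y,x)$, put $g=g_{n,k}$, and suppose that $\Delta_i>0$. There is a convex combination $h_i$ of the densities $g_{n_i,r}$, over the indices $r$ optimal for block $i$, such that
\begin{align*}
o_{3-i}h_i(y_i)&\le g(y),\quad\text{with equality if }y_i>0,\\
o_{3-i}h_i(x_i)&\le g(x),\quad\text{with equality if }x_i<n_i.
\end{align*}
Moreover, $\int_{y_i}^{x_i}h_i=\delta_i$, and $h_i$ is a product of $n_i-1$ affine functions that are nonnegative on $[0,n_i]$. In particular, $h_i$ is log-concave and $h_i^{1/(n-1)}$ is concave.
\end{lemma}

\begin{proof}
Keep $k$ and the other block fixed. The function
\[
(y_i,x_i)\longmapsto\min_r\left(\int_y^xg-o_{3-i}\int_{y_i}^{x_i}g_{n_i,r}\right)
\]
is at most $V+\delta_{3-i}$, with equality at the given point, so it is maximal there. In the coordinates $(-y_i,x_i)$, the term indexed by $r$ has gradient
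\[
v_r=\bigl(g(y)-o_{3-i}g_{n_i,r}(y_i),\ g(x)-o_{3-i}g_{n_i,r}(x_i)\bigr).
\]
For every feasible direction $\xi$, some optimal $r$ therefore has $\langle v_r,\xi\rangle\le0$. By the minimax theorem, one convex combination $v$ of these gradients has $\langle v,\xi\rangle\le0$ for all feasible $\xi$. Either endpoint can always move inward, and it can move outward unless it lies on the boundary of $[0,n_i]$. This gives the two displayed conditions.

Only optimal indices enter $h_i$, so its integral over $[y_i,x_i]$ is $\delta_i$. The factorization is clear for a single $g_{n_i,r}$. Since $\delta_i<1$, the only other possibility is a combination of $g_{n_i,r}$ and $g_{n_i,r+1}$. This has the form $u^{r-1}(n_i-u)^{n_i-r-1}\bigl(a(n_i-u)+a'u\bigr)$ with $a,a'\ge0$.
\end{proof}

\begin{lemma}\label{lem:loc}
In a critical configuration, every optimal $k$ for $T_n(y,x)$ satisfies $2\le k\le n-1$. After a reflection if necessary, we also have $y>k-1$.
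\end{lemma}

\begin{proof}
Suppose that $k=1$, so that $g(u)=(1-u/n)^{n-1}$ and $y<1$. If every block with $\Delta_i>0$ has $y_i=0$, then the AM--GM inequality and the monotonicity of $g$ give
\[
o_1o_2=\prod_i(1-\Delta_i/n_i)^{n_i}\le(1-\Delta/n)^n=1-\int_0^\Delta g\le1-\delta,
\]
contrary to $V>0$.

We may thus assume that $0<y_1<x_1$. Put $f=o_2h_1$, so that $f(y_1)=g(y)$ and $f(x_1)\le g(x)$. We compare the tails of $f$ and $g$. For $0\le s\le y_1$, the factorization of $h_1$ yields
\[
\frac{f(y_1-s)}{f(y_1)}\le\Bigl(1+\frac s{n_1-y_1}\Bigr)^{n_1-1}\le\Bigl(1+\frac s{n-y_1}\Bigr)^{n-1}\le\frac{g(y-s)}{g(y)}.
\]
The middle step holds because $y_1<1$, so that both $(r-1)/(r-y_1)$ and $(r-y_1)\log(1+s/(r-y_1))$ are nondecreasing in $r\ge1$.

For the right tail, the concave function $f^{1/(n-1)}$ equals $1-y/n$ at $y_1$ and is at most $1-x/n$ at $x_1$. Its chord on $[y_1,x_1]$ has slope at most $-\Delta/(n\Delta_1)\le-1/n$. Hence $f(x_1+s)\le g(x+s)$ for $0\le s\le n_1-x_1$. Integrating both tails,
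\[
o_1o_2=\int_0^{y_1}f+\int_{x_1}^{n_1}f\le\int_0^yg+\int_x^ng=1-\delta,
\]
again a contradiction. Reflection excludes $k=n$.

Next suppose that $y\le k-1$ and $x\ge k$. Let $X$ be the sum of independent $\Bin(n_i,x_i/n_i)$ variables, and define $Y$ likewise from the $y_i$. By \eqref{eq:H} and the coupling bound,
\[
\delta\le\P(X\ge k)-\P(Y\ge k)\le1-o_1o_2,
\]
which is impossible. So $y>k-1$ or $x<k$, and reflection exchanges these alternatives.
\end{proof}

\subsection{Estimates for the beta density}\label{sec:beta}

Fix $2\le k\le n-1$, and put
\[
j=k-1,\qquad\ell=n-k,\qquad g=g_{n,k},\qquad G=G_{n,k},\qquad\tilde g=g_{n-1,k}.
\]
Thus $g(u)$ is proportional to $u^j(n-u)^\ell$. Let $\beta(u)=b(k;n,u/n)=ug(u)/k$. Call $(y,x)$ \emph{admissible} if
\[
k-1\le y<x\le n\qquad\text{and}\qquad\beta(x)\ge\beta(y).
\]
Such a pair has $y<k$ and $x<n$. By \eqref{eq:opt}, the pair supplied by Lemma~\ref{lem:loc} is admissible.

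Writing $v=n-u$, we compute
\begin{equation}\label{eq:R}
R(u):=\frac{\tilde g(u)}{g(u)}=\Bigl(\frac n{n-1}\Bigr)^{n-1}\frac{\ell(v-1)^{\ell-1}}{v^\ell},\qquad
(\log R)'(u)=\frac{k-u}{v(v-1)}.
\end{equation}
So $R$ increases up to $k$ and decreases on $[k,n-1]$. Also,
\[
\tilde g(j)=b\Bigl(j;n-2,\frac j{n-1}\Bigr)=b\Bigl(j;n-1,\frac j{n-1}\Bigr)=\max g.
\]
It follows that for every $y\in[k-1,k]$,
\begin{equation}\label{eq:peak}
R(y)\ge1\qquad\text{and}\qquad g(u)\le R(y)g(y)\quad\text{for all }u\in[y,n].
\end{equation}
Indeed, the second claim follows from the first if $y$ is to the right of the mode of $g$. Otherwise $R(y)g(y)\ge R(j)g(j)=\max g$.

The first estimate will exclude configurations on the boundary.

\begin{lemma}\label{lem:haz}
If $(y,x)$ is admissible, then $g(x)\le1-\int_y^xg$.
\end{lemma}

\begin{proof}
By \eqref{eq:GM}, it suffices to show that $D:=g(x)-(1-G(x))\le1/4$. Put $p=x/n$ and $a=j/(\ell+1)$. Conditioning on one trial,
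\[
D\le p\,b(j;n-1,p)-b(j-1;n-1,p)=p\,b(j;n-1,p)\Bigl(1-\frac{a(1-p)}{p^2}\Bigr).
\]
Since $p^a\ge1+a\log p\ge1-a(1-p)/p$, we obtain
\[
D\le\binom{n-1}{\ell}p^{k+a}(1-p)^\ell.
\]
For $M>0$, the inequality $(1+1/M)^{M+1/2}\ge e$ gives
\[
p^M(1-p)\le\frac{M^M}{(M+1)^{M+1}}\le\frac1{e\sqrt{M(M+1)}}.
\]
Take $M=(k+a)/\ell$. For $\ell=1$ and $\ell=2$, respectively, this yields
\[
D\le\frac{2k}{e\sqrt{9k^2-1}}\le\frac4{e\sqrt{35}}<\frac14,
\qquad
D\le\frac{18k(k+1)}{e^2(4k-1)(4k+5)}\le\frac6{5e^2}<\frac14.
\]
For $\ell\ge3$, put $\pi_r=r^re^{-r}/r!$. The sequence $\pi_r$ decreases and $r\pi_r$ increases, so
\[
D\le\frac kn\,b(k;n,k/n)=\pi_\ell\frac{k\pi_k}{n\pi_n}\le\pi_3=\frac9{2e^3}<\frac14.\qedhere
\]
\end{proof}

For an admissible pair, set
\[
z=\frac{x+y}2,\qquad t=\frac{x-y}2,\qquad\zeta=n-z,\qquad s=\frac tz,\qquad\sigma=\frac t\zeta.
\]
The condition $\beta(x)\ge\beta(y)$ then reads
\begin{equation}\label{eq:atanh}
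k\artanh s\ge\ell\artanh\sigma.
\end{equation}

\begin{lemma}\label{lem:geom}
Let $\ell\ge2$ and let $(y,x)$ be admissible. Then $\sigma\le1/2$ and $n-x\ge\ell/2$. If $z\le k$, then $\ell\sigma\le t\le1$. If $z>k$, then
\[
\ell\ge3,\qquad\sigma<s\le\tfrac47,\qquad z-k\le\tfrac t4\le\tfrac13.
\]
\end{lemma}

\begin{proof}
If $z\le k$, then $t=z-y\le1$ and $\zeta\ge\ell$, and all the claims follow.

Let $z>k$. Then $ks<t<\ell\sigma$. Since $(\artanh a)/a$ increases, \eqref{eq:atanh} forces $s>\sigma$. Hence $\ell>\zeta>z>k\ge2$. Moreover, \eqref{eq:atanh} gives
\[
k>\frac t{\artanh s}\ge z\sqrt{1-s^2}=\sqrt{xy}.
\]
Thus $x/y<(k/y)^2\le4$, and $s\le3/5$. In this range,
\[
\frac{\artanh s}s\le1+\frac{s^2}3+\frac{s^4}{5(1-s^2)}\le1+\frac9{20}s^2\le\frac1{1-s/4}.
\]
Consequently $(z-k)/t\le1/s-1/\artanh s\le1/4$. As $t\le1+(z-k)$, we get $t\le4/3$. Therefore $s=t/(y+t)\le4/7$, $\zeta\ge8/3$ and $\sigma\le1/2$.

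Finally, $n-x\ge\ell-5/3$, which is at least $\ell/2$ if $\ell\ge4$. If $\ell=3$, then $k=2$ and $n=5$. Admissibility then requires $x^2(5-x)^3\ge64$, so $x<7/2$.
\end{proof}

In particular, when $\ell\ge2$, every admissible interval lies in the domain $[0,n-1]$ of $\tilde g$.

\begin{lemma}\label{lem:full}
If $\ell\ge2$ and $(y,x)$ is admissible, then $\int_y^x\tilde g\ge\int_y^xg$.
\end{lemma}

\begin{proof}
Put $F=G_{n-1,k}-G$, so that $F'=(R-1)g$. For $a\in[k-1,k)$, let $a^*>k$ solve $\beta(a^*)=\beta(a)$. The pair $(a,a^*)$ is admissible, so $n-a^*\ge\ell/2$. By \eqref{eq:R} and \eqref{eq:peak}, $F$ first increases and then decreases on $[k-1,n-1]$. Since $y<x\le y^*$, it suffices to prove that $F(a^*)\ge F(a)$ for every $a$.

Parametrize the pair by $\lambda=\beta(a)\in[\beta(k-1),\beta(k))$, and write $\theta(u)=1/(n-u)$. We have $\beta'=(n/k)(1-\ell\theta)g$, whence
\[
\frac{\mathrm d}{\mathrm d\lambda}\bigl(F(a^*)-F(a)\bigr)
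=-\frac kn\left(\frac{R(a^*)-1}{|1-\ell\theta(a^*)|}+\frac{R(a)-1}{|1-\ell\theta(a)|}\right).
\]
As a function of $\theta$, the ratio $R$ is a positive multiple of $\theta(1-\theta)^{\ell-1}$. This is concave on $[0,2/\ell]$, an interval that contains all the values involved. Also $R-1\ge0$ at $\theta=1/\ell$.

For a concave $\psi$ with $\psi(0)\ge0$, the quotient $\psi(d)/d$ is nonincreasing in $d>0$. As $\lambda$ increases, $\theta(a)$ and $\theta(a^*)$ both approach $1/\ell$, so both fractions above are nondecreasing. Hence $F(a^*)-F(a)$ is concave in $\lambda$. It tends to $0$ as $\lambda\to\beta(k)$. At the other endpoint $a=k-1$, we have $F(a)\le0\le F(a^*)$ by \eqref{eq:H}, applied to $n-1$ identical trials and one trial with parameter $0$. The claim follows.
\end{proof}

The next lemma is the main estimate. It says that the conclusion of Lemma~\ref{lem:full} persists if, on up to half of the interval, $\tilde g$ is replaced by a mean of the endpoint values of $g$.

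\begin{lemma}\label{lem:key}
Let $\ell\ge2$ and let $(y,x)$ be admissible. Put
\[
\rho=\min\Bigl(1,\frac{g(x)}{g(y)}\Bigr),\qquad E=g(y)\int_0^1\rho^\xi\dd\xi.
\]
Then for every $u\in[z,x]$,
\begin{equation}\label{eq:key}
\int_y^u\tilde g+(x-u)E\ \ge\ \int_y^xg.
\end{equation}
\end{lemma}

\begin{proof}
The left side has derivative $\tilde g(u)-E$. Since $\tilde g$ is unimodal and $\tilde g(y)\ge g(y)\ge E$, this derivative can change sign on $[y,x]$ only from positive to negative. So it suffices to treat $u=x$, which is Lemma~\ref{lem:full}, and $u=z$. With $g_\pm(\xi)=g(z\pm t\xi)$, the latter case is
\begin{equation}\label{eq:half}
\int_0^1\bigl(g_+(\xi)-g(y)\rho^\xi\bigr)\dd\xi\le\int_0^1\bigl(R(z-t\xi)-1\bigr)g_-(\xi)\dd\xi.
\end{equation}

Define $A$ and $B$ on $[0,1]$ by
\[
R(z-t\xi)=R(y)e^{A(\xi)},\qquad g_+(\xi)=g_-(\xi)\Bigl(\frac{g(x)}{g(y)}\Bigr)^\xi e^{B(\xi)}.
\]
We will show that
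\begin{equation}\label{eq:AB}
A\ge0\qquad\text{and}\qquad\int_0^1B_+\le\int_0^1A.
\end{equation}

\smallskip\noindent\emph{From \eqref{eq:AB} to \eqref{eq:half}.}
If $g(x)\ge g(y)$, then $\rho=1$ and $g_-\ge g(y)$. By \eqref{eq:peak}, $g_+-g(y)\le(R(y)-1)g_-$, and \eqref{eq:half} follows from $A\ge0$.

Otherwise $\rho=g(x)/g(y)$. Let $\mu=\min(g(y),g(z))$, so that $g_-\ge\mu$. We also have $g_+\le R(y)\mu$. This is \eqref{eq:peak} if $\mu=g(y)$; if not, $g$ decreases to the right of $z$. Again by \eqref{eq:peak},
\[
g_--g(y)\le\bigl(1-1/R(y)\bigr)g_-\le(R(y)-1)g_-.
\]
Therefore
\begin{align*}
g_+-g(y)\rho^\xi=g_+(1-e^{-B})+\rho^\xi\bigl(g_--g(y)\bigr)&\le R(y)\mu B_++(R(y)-1)g_-,\\
\bigl(R(z-t\xi)-1\bigr)g_-&\ge R(y)\mu A+(R(y)-1)g_-.
\end{align*}
Integrating and using \eqref{eq:AB} proves \eqref{eq:half}.

\smallskip\noindent\emph{Formulas for $A$ and $B$.}
Put $d=(z-k)/t$ and
\[
W(\eta)=\frac{\zeta^2}{(\zeta+t\eta)(\zeta+t\eta-1)}.
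\]
Integrating \eqref{eq:R} gives
\[
A(\xi)=\sigma^2\int_\xi^1(\eta-d)W(\eta)\dd\eta,\qquad
\int_0^1A=\sigma^2\int_0^1\eta(\eta-d)W(\eta)\dd\eta.
\]
Since $\log(g_+/g_-)=2j\artanh(\xi s)-2\ell\artanh(\xi\sigma)$, we have
\[
B(\xi)=2\sum_{i\ge1}\frac{\xi-\xi^{2i+1}}{2i+1}\bigl(\ell\sigma^{2i+1}-js^{2i+1}\bigr).
\]
Suppose that $\gamma\ge0$ satisfies
\begin{equation}\label{eq:gamma}
\ell\sigma^{2i+1}-js^{2i+1}\le\gamma\sigma^{2i}\qquad\text{for all }i\ge1.
\end{equation}
Then, as $\sigma\le1/2$,
\[
\int_0^1B_+\le\gamma\sum_{i\ge1}\frac{i\,\sigma^{2i}}{(i+1)(2i+1)}
\le\gamma\sigma^2\Bigl(\frac16+\frac2{15}\cdot\frac{\sigma^2}{1-\sigma^2}\Bigr)\le\frac{19}{90}\gamma\sigma^2.
\]
We now verify \eqref{eq:AB} in the two cases of Lemma~\ref{lem:geom}.

\smallskip\noindent\emph{The case $z\le k$.}
Here $\ell\sigma\le1$, so \eqref{eq:gamma} holds with $\gamma=1$. Also $d\le0$, and $t\le1$ gives $W\ge1/(1+\sigma)\ge2/3$. Hence $A\ge0$ and $\int_0^1A\ge\frac29\sigma^2>\frac{19}{90}\sigma^2$.

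\smallskip\noindent\emph{The case $z>k$.}
Put $\omega=s/\sigma>1$. The function $(\artanh a)/a^2$ decreases on $(0,1/\sqrt2)$, so \eqref{eq:atanh} gives $\ell\le k\omega^2$. Thus
\[
\ell\sigma^{2i+1}-js^{2i+1}\le\sigma^{2i}s\,(k\omega-j\omega^2)\le\sigma^{2i}s,
\]
because $k\omega-j\omega^2-1=(\omega-1)(1-j\omega)\le0$. We may take $\gamma=4/7$, which gives $\int_0^1B_+\le\frac{38}{315}\sigma^2$.

On the other hand, $\zeta\ge\ell-1/3$, $\zeta+t\le\ell+1$ and $\ell\ge3$, so
\[
\frac{16}{27}\le\frac{(\ell-1/3)^2}{\ell(\ell+1)}\le W\le\frac\zeta{\zeta-1}\le\frac85.
\]
Use $d\le1/4$ and split the integrals at $\eta=1/4$. For $\xi\ge1/4$, clearly $A(\xi)\ge0$. For $\xi<1/4$, we have $A(\xi)/\sigma^2\ge\frac{16}{27}\cdot\frac9{32}-\frac85\cdot\frac1{32}>0$. Finally,
\[
\frac1{\sigma^2}\int_0^1A\ge\frac{16}{27}\cdot\frac{27}{128}-\frac85\cdot\frac1{384}=\frac{29}{240}>\frac{38}{315}.
\]
This proves \eqref{eq:AB} and the lemma.
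\end{proof}

\subsection{Proof of Theorem \ref{thm:pad}}

By iteration, it suffices to treat $r=1$. Maximize $V$ over the compact set of configurations with $n_1=m$, $n_2=1$ and $y_2=x_2=c\in[0,1]$. On this set $V=\delta-\delta_1$. Suppose that the maximum is positive.

A maximizer is critical. By Lemma~\ref{lem:loc}, we may assume that its pooled pair $(y,x)$ is admissible for an optimal $k$ with $2\le k\le m=n-1$. We use the notation of Section~\ref{sec:beta}. Extend the densities by zero to the real line, and put
\[
H_i(a)=\int_{y-a}^{x-a}g_{m,i},\qquad i\in\{k-1,k\}.
\]
Each $H_i$ is log-concave, being a convolution of log-concave functions. Since $H_i(c)\le\delta_1<\delta$, it is enough to show that one of $H_{k-1}(c),H_k(c)$ is at least $\delta$. We will use the identities
\begin{equation}\label{eq:one}
G_{m,k}(mp)=G(np)-p\,g(np),\qquad G_{m,k-1}(mp)=G(np)+(1-p)g(np),
\end{equation}
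which hold for $p\in[0,1]$ by conditioning on one trial.

\smallskip\noindent\emph{A shift at which both thresholds suffice.}
Since $\delta_1<1$, we have $\Delta<m$. As $g$ vanishes at $0$ and $n$, there are $0<q<p<1$ with $p-q=\Delta/m$ and $g(nq)=g(np)=:\lambda$. Set $c^*=y-mq$. By \eqref{eq:one} and the unimodality of $g$,
\[
H_{k-1}(c^*)=H_k(c^*)=\int_{nq}^{np}g-(p-q)\lambda=\int_0^n(g-\lambda)_++\lambda\Delta\ge\int_y^xg=\delta.
\]

\smallskip\noindent\emph{The case $c=0$ or $c\le c^*$.}
If $\ell\ge2$, Lemma~\ref{lem:full} gives $H_k(0)\ge\delta$, and so $H_k(c)\ge\delta$ by log-concavity. Let $\ell=1$, so that $k=m$. If $c=0$, then $[y,x]\subseteq[k-1,k]$, and $H_k(0)\ge\delta$ by \eqref{eq:peak}. If $c\le c^*$, then $H_k(c)\ge H_k(c^*)$, because both intervals of integration lie in $[0,m]$, where $g_{m,m}$ increases.

\smallskip\noindent\emph{The case $c>\max(0,c^*)$.}
By log-concavity, it suffices to prove that $H_{k-1}(1)\ge\delta$. Equivalently, we need $K(x)\ge K(y)$, where
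\[
K(u)=G_{m,k-1}(u-1)-G(u),\qquad 1\le u\le n.
\]
The first inequality in \eqref{eq:peak}, applied to the reflected index $n+1-k$, says that $K'\ge0$ on $[k-1,k]$. This settles the case $x\le k$.

If $x>k$, then $K(x)\ge0$ by \eqref{eq:H}, applied to $1+\Bin(m,(x-1)/m)$. It remains to show that $K(y)\le0$. Since $c>0$, we can lower $c$ while keeping block $1$ fixed, and maximality forces $g(x)\ge g(y)$. Hence $g$ increases on $[0,y]$. Put $w=(y-1)/m$, so that $y=nw+(1-w)$. Then \eqref{eq:one} gives
\[
K(y)=\int_{nw}^y\bigl(g(nw)-g(u)\bigr)\dd u\le0.
\]
Every case leads to a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:pool}}

By symmetry, assume that $\bar p_N\ge\bar q_N$. If a block $A$ has $\bar p_A<\bar q_A$, replace $\mathbf p$ by $\mathbf q$ on $A$. By \eqref{eq:T}, this does not decrease $\delta_N$, and it does not increase $\delta_I+\delta_J-\delta_I\delta_J$. So it suffices to prove that $V\le0$ for all configurations.

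Fix $n_1,n_2$, and suppose that the maximum of $V$ is positive. A maximizer is critical, and Theorem~\ref{thm:pad} shows that $\Delta_1,\Delta_2>0$. By Lemma~\ref{lem:loc}, we may assume that $(y,x)$ is admissible for an optimal $k$ with $2\le k\le n-1$, and that $y>k-1$. Let $h_1,h_2$ be given by Lemma~\ref{lem:stat}.

\smallskip\noindent\emph{Step 1: each block has $n_i\ge2$ and $0<y_i<x_i<n_i$.}
Lemmas~\ref{lem:stat} and~\ref{lem:haz} give
\[
o_{3-i}h_i(x_i)\le g(x)\le1-\delta<o_1o_2,
\]
so $h_i(x_i)<o_i$. But $h_i(x_i)=1$ if $n_i=1$ or $x_i=n_i$. If $y_i=0$, then $h_i(x_i)=(1-x_i/n_i)^{n_i-1}\ge o_i$. None of these cases can occur.

\smallskip\noindent\emph{Step 2: each block has $y_i\le n_i-1$.}
Suppose that $y_i>n_i-1$. By \eqref{eq:opt}, the only optimal index for block $i$ is $n_i$, and this remains true for nearby values of $y_i$. Therefore
\[
y_i\longmapsto o_{3-i}(y_i/n_i)^{n_i}-G(y_1+y_2)
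\]
has an interior local maximum. Its first derivative vanishes and its second is nonpositive, which gives
\[
\frac{g'(y)}{g(y)}\ge\frac{n_i-1}{y_i}>\frac12.
\]
This is impossible, since $y>j$ implies
\[
\frac{g'(y)}{g(y)}=\frac jy-\frac\ell{n-y}<1-\frac\ell{\ell+1}\le\frac12.
\]
In particular, $k-1<y\le n-2$, and so $\ell\ge2$.

\smallskip\noindent\emph{Step 3: conclusion.}
Label the blocks so that $\Delta_2\le\Delta_1$, and put $u=x_1+y_2=x-\Delta_2\in[z,x]$. By Steps 1 and 2, Theorem~\ref{thm:pad} applies to block $1$ with $r=n_2-1$ and $c=y_2$. It gives
\[
\delta_1\ge T_{n-1}(y,u)\ge\int_y^u\tilde g.
\]
By Step 1 and Lemma~\ref{lem:stat}, the log-concave function $o_1h_2$ takes the values $g(y)$ and $g(x)$ at $y_2$ and $x_2$. With $E$ as in Lemma~\ref{lem:key}, it follows that
\[
o_1\delta_2=\int_{y_2}^{x_2}o_1h_2\ge\Delta_2\int_0^1g(y)^{1-\xi}g(x)^\xi\dd\xi\ge(x-u)E.
\]
Adding the last two displays and applying Lemma~\ref{lem:key}, we obtain $\delta_1+o_1\delta_2\ge\delta$. This contradicts $V>0$. \qed

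\appendix

\section{Larger alphabets and unequal priors}

For distributions $P_i,Q_i$ on a finite alphabet, let $\bar P_A,\bar Q_A$ be their averages over $i\in A$, and put $\delta_A=\TV(\bar P_A^{\otimes|A|},\bar Q_A^{\otimes|A|})$. On two letters this agrees with the earlier definition, since the count is sufficient.

\begin{proposition}\label{prop:three}
For every $\varepsilon\in(0,1)$, there is an example with three letters and $n=3$ in which
\[
\delta_I=\varepsilon,\qquad\delta_J=0,\qquad\delta_N=\frac{10}9\varepsilon-\frac4{27}\varepsilon^3.
\]
Hence $\delta_N\le C(\delta_I+\delta_J)$ fails on three letters for every $C<10/9$.
\end{proposition}

\begin{proof}
Take $I=\{1,2\}$, $J=\{3\}$ and
\[
P_1=P_2=\bigl(\tfrac{1+\varepsilon}2,\tfrac{1-\varepsilon}2,0\bigr),\qquad
Q_1=Q_2=\bigl(\tfrac{1-\varepsilon}2,\tfrac{1+\varepsilon}2,0\bigr),\qquad
P_3=Q_3=(0,0,1).
\]
Let $f(m)=\TV(P_1^{\otimes m},Q_1^{\otimes m})$. Then $f(0)=0$, $f(1)=f(2)=\varepsilon$ and $f(3)=(3\varepsilon-\varepsilon^3)/2$. In the pooled sample, the set of positions showing the third letter has the same law under both hypotheses. The number of other positions is $\Bin(3,2/3)$. Conditioning on this set gives $\delta_N=\bigl(6f(1)+12f(2)+8f(3)\bigr)/27$.
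\end{proof}

For $\gamma\ge1$, let $D_\gamma(P,Q)=\sup_A\bigl(P(A)-\gamma Q(A)\bigr)$. Up to normalization, this is the testing advantage at prior odds $1:\gamma$, and $D_1=\TV$. The following example is the one used for the $\chi^2$ divergence in \cite[Section~7.4]{K3}.

\begin{proposition}\label{prop:prior}
For every $\gamma>1$, there are two Bernoulli blocks of size one on which $D_\gamma$ vanishes, while $D_\gamma$ is positive after pooling. The hypotheses agree on the second block. Thus the pair on the left of Theorem~\ref{thm:pad} need not be the image of the pair on the right under any Markov kernel.
\end{proposition}

\begin{proof}
Take $\mathbf p=(1,0)$ and $\mathbf q=(1/\gamma,0)$. On each block the likelihood ratio is at most $\gamma$, so $D_\gamma=0$. After pooling, the event of two successes gives $D_\gamma\ge\frac14(1-1/\gamma)>0$. A Markov kernel cannot increase $D_\gamma$.
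\end{proof}

\begin{thebibliography}{9}

\bibitem{AJ}
J.~A. Adell and P.~Jodr\'a, \emph{Exact Kolmogorov and total variation distances between some familiar discrete distributions}, J. Inequal. Appl. (2006), Art. 64307.

\bibitem{AS}
T.~W. Anderson and S.~M. Samuels, \emph{Some inequalities among binomial and Poisson probabilities}, Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol.~1, 1967, 1--12.

\bibitem{AKVZ}
A.~Avital, A.~Kontorovich, R.~Vershynin and G.~Zou, \emph{Total variation distance between product distributions: an analytic proxy}, arXiv:2609.21049, 2026.

\bibitem{GM}
S.~Greenberg and M.~Mohri, \emph{Tight lower bound on the probability of a binomial exceeding its expectation}, Statist. Probab. Lett. \textbf{86} (2014), 91--98.

\bibitem{H}
W.~Hoeffding, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. \textbf{27} (1956), 713--721.

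\bibitem{K1}
A.~Kontorovich, \emph{TV homogenization inequalities}, arXiv:2601.04079, 2026.

\bibitem{K2}
A.~Kontorovich, \emph{A homogenization principle for total variation}, arXiv:2604.03882, 2026.

\bibitem{K3}
A.~Kontorovich, \emph{A local-to-global principle for $f$-divergence homogenization}, arXiv:2610.31164, 2026.

\bibitem{S}
G.~Smirnov, \emph{TV between Bernoulli products, up to constants}, arXiv:2609.19222, 2026.

\end{thebibliography}

\end{document}
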